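# Disturbance string stability is undecidable for vehicle platoons with saturated feedforward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance string stability requires one input-to-state estimate to hold for platoons of every length. It is shown that no algorithm decides this property once a linear controller for the delay-based spacing policy is extended with a single saturated feedforward term, formed by a sampled linear filter of unrestricted order. The vehicles are identical, and every platoon of fixed length is exponentially stable. If the operating point is constant and strictly inside the linear range of the saturation, a frequency-domain test is exact. If it is strictly outside, global disturbance string stability is undecidable, even among controllers for which the answer survives all perturbations of an explicit size. If it varies periodically along the road, the local property is undecidable as well. In both undecidable cases, some platoon lacks the property although all its ring roads are globally exponentially stable and all periodic leader perturbations die out along the string. Global undecidability also holds for unsampled autonomous controllers with additional nonlinear elements.

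## I. Introduction

Platoons of automated vehicles save fuel and road space, provided that perturbations fade as they pass from one vehicle to the next. Since vehicles join and leave, this guarantee should not depend on their number. The requirement was formalized as string stability in [2]. Besselink and Johansson [1] extended it to nonlinear platoons with disturbances on every vehicle. They gave a small-gain condition for this *disturbance string stability* and met it with a delay-based spacing policy. Further sufficient conditions appear in [3], [4], obstructions to controller design in [6], and a survey in [5].

For a linear platoon, string stability can be read from one frequency response. No counterpart is available in the presence of saturation, although limited actuation motivates the policy of [1] and remains a subject of controller design [7]. Two substitutes are common. One applies periodic perturbations to the leader, as in describing-function analysis [8]. The other closes the platoon into a ring, as in the experiments [9], [10]. This paper asks whether these tests, or any other, can settle disturbance string stability.

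Stability of a single finite-dimensional system is undecidable for saturated linear maps [11] and for polynomial vector fields [12], [13]. Handing the state of a map from [11] down a string gives an undecidable platoon problem. That construction uses many saturations per vehicle and exact arithmetic, and any instability already shows on a ring of one vehicle. Dependence on exact arithmetic matters: for reachability in bounded domains, undecidability disappears among systems that are insensitive to small perturbations [14].

The closest earlier result is Kari's theorem on deterministic tilings and nilpotent cellular automata [15], which is the source of undecidability used here. It is known in that setting that periodic configurations can miss the behavior of an automaton [16]. Running a network on one threshold element with memory is also an old idea [17]. The difficulty addressed here is that a scalar filter does not tell a vehicle which sample carries which part of an encoded symbol, whereas stability concerns all real-valued signals, whether correctly encoded or not.

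Three results are obtained for the error model of [1] with one saturated feedforward term, generated by a sampled filter of unrestricted order. First, global disturbance string stability is undecidable whenever the operating point is a rational constant strictly outside the linear range, and this holds with an explicit robustness margin. Second, for an operating point that is periodic along the road, no algorithm separates globally disturbance string stable platoons from platoons in which small perturbations double at each vehicle until saturation. Third, in both settings a failure can escape all ring roads and all periodic leader inputs. Global undecidability is also proven for autonomous differential equations with further nonlinear elements.

Section II describes the platoon, and Section III states the undecidability results. The controllers are constructed in Section IV. Ring roads and periodic inputs are treated in Section V, and Section VI concludes.

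*Notation.* For a vector, $|\cdot|$ is the maximum norm, and $\|x\|=\max_i|x_i|$ for a platoon state. Further, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the usual signal norms, a prime denotes $\mathrm d/\mathrm ds$, and $\operatorname{sat}(v)=\min\{\max\{v,0\},1\}$. Constants $C>0$ and $\lambda\in(0,1)$ may change between occurrences. They are independent of the platoon length unless stated otherwise.

## II. Platoon model and motivation

Let vehicle $i\in\{0,\dots,N\}$ pass road position $s$ at time $t_i(s)$. The delay-based policy asks that $\Delta_i=t_i-t_{i-1}-\Delta t$ vanish, with $\Delta_0$ measured against a nominal trajectory. After feedback linearization in the spatial domain, the platoon takes the form [1, Sec. IV]

$$
\begin{aligned}
\kappa\Delta_i'&=-\Delta_i+(1-\kappa_0)\Delta_{i-1}+\delta_{1,i}-\delta_{1,i-1},\\
\delta_i'&=A\delta_i+\kappa Bu_i+\omega_i .
\end{aligned}\tag{1}
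$$

Here $(A,B)$ is a chain of integrators, and $\omega_i$ collects the disturbances. The first entry $\delta_{1,i}$ of $\delta_i$ combines the timing and velocity errors. The rational parameters $\kappa>0$ and $\kappa_0\in(0,1)$ are fixed, and signals with index $-1$ are zero. All results, including those called global, concern the model (1).

The feedback $u_i=K\delta_i$ of [1] is now sampled at integer positions and supplemented with a bounded reaction to the predecessor. For $k\le s<k+1$, let

$$
\begin{aligned}
u_i(s)&=K\delta_i(k)+b_i(k),\\
b_i(k)&=\operatorname{sat}\big(v_i(k)-\theta(k)\big)-\operatorname{sat}\big(-\theta(k)\big),\\
v_i(k)&=\textstyle\sum_{l=0}^{J}F_l\,\delta_{i-1}(k-l).
\end{aligned}\tag{2}
$$

The offset $\theta$ sets the operating point and is constant or periodic. For $-1<\theta<0$, small signals pass linearly. For $\theta>0$, the term $b_i\in[0,1]$ is a deceleration demand with a dead band. A varying $\theta$ describes a dead band that depends on the road. All vehicles see the same sequence $\theta(k)$, because the independent variable is position.

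With the invertible matrix $\Psi=\int_0^1e^{As}\,\mathrm ds$, sampling gives

$$
\delta_i(k+1)=\Phi\delta_i(k)+\Gamma b_i(k)+w_i(k),\tag{3}
$$

where $\Gamma=\kappa\Psi B\neq0$ and $\Phi=e^A+\Gamma K$. The sampled disturbance satisfies $\|w_i\|_\infty\le C\|\omega_i\|_\infty$, and any $w_i$ is produced by $\omega_i=\Psi^{-1}w_i(\lfloor s\rfloor)$. The matrix $\Phi$ is assumed to be Schur stable, and one rational $K$ with this property is fixed for the constructions.

Let $\chi_i(k)$ consist of $\delta_i(k)$ and the $J$ stored samples of $\delta_{i-1}$, whose initial values are arbitrary. The full state $x_i(s)$ consists of $\Delta_i(s)$, $\delta_i(s)$ and the stored samples. The next value of $\chi_i$ is a globally Lipschitz function of $(\chi_i,\chi_{i-1},w_i)$. In particular, a change in the leader's input leaves $\delta_N$ unaffected for $N$ steps.

Write $F(z)=\sum_lF_lz^{-l}$, and let $g$ be the impulse response of

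$$
G(z)=F(z)(zI-\Phi)^{-1}\Gamma .
$$

Setting $b_i(k)=0$ for $k<0$ or $i<0$, one has

$$
v_i=g*b_{i-1}+e_i,\qquad |e_i(k)|\le C\big(\lambda^k\|\chi(0)\|+\|w_{i-1}\|_\infty\big).\tag{4}
$$

For fixed $N$, the platoon is a cascade of stable linear systems with Lipschitz couplings. It is therefore globally exponentially input-to-state stable for every $F$ and $\theta$. Only uniformity in $N$ is in question.

## III. String stability analysis with saturation

**Definition 1** (after [1]). The platoon is *disturbance string stable* (DSS) if there are $\beta\in\mathcal{KL}$, $\varsigma\in\mathcal K_\infty$ and $\bar c>0$ such that, for all $N$ and $s\ge0$,

$$
\|x(s)\|\le\beta(\|x(0)\|,s)+\varsigma\Big(\sup_{[0,s]}\|\omega\|\Big)\tag{5}
$$

whenever the initial states and disturbances are smaller than $\bar c$. It is *globally DSS* if $\bar c=\infty$ is possible. It is *exponentially DSS* if, in addition, one can take $\beta(r,s)=C\lambda^sr$ and $\varsigma(r)=Cr$.

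The strongest of these properties always has a finite certificate.

**Lemma 1.** *For the platoon (1), (2), the following are equivalent.*

1. *It is exponentially DSS.*
2. *For $\omega=0$, the bound $|b_i(k)|\le C\lambda^k\|\chi(0)\|$ holds for all $N$, $i$ and $k$.*
3. *For some positive multiple $T$ of the period of $\theta$, all solutions with $\omega=0$ and $N=T+1$ satisfy $\|\chi(T)\|\le\frac12\|\chi(0)\|$.*

*Proof.* See Appendix A. ∎

For an interior operating point, a standard small-gain argument settles the problem.

**Proposition 2.** *Let $\theta\in(-1,0)$ be constant. Then each of the three properties in Definition 1 is equivalent to $\max_{|z|=1}|G(z)|<1$.*

*Proof.* Suppose that the inequality holds. Choose $\lambda_1<1$, larger than the spectral radius of $\Phi$ and the rate in (4), such that $\bar g=\max_{|z|=\lambda_1}|G(z)|<1$. For $\omega=0$, let $n_i$ be the $\ell_2$ norm of $\lambda_1^{-k}b_i(k)$. Since $|b_i|\le|v_i|$, (4) gives $n_i\le\bar gn_{i-1}+C\|\chi(0)\|$. Hence $n_i\le C\|\chi(0)\|/(1-\bar g)$, and Lemma 1 applies.

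Conversely, let $|G(z)|\ge1$ with $|z|=1$. For small $\varepsilon>0$, the signals
$$b_i(k)=\varepsilon\operatorname{Re}\big(G(z)^{i-N}z^{k-N+1}\big),\qquad 0\le i\le N,$$
lie in the linear range. Together with their steady-state responses $\delta_i$, they solve the follower equations. Start the undisturbed platoon from this state, which has size at most $C\varepsilon$. Vehicle $N$ follows it for $N$ steps, so $\delta_N(N)-\Phi\delta_N(N-1)=\varepsilon\Gamma$. This contradicts (5) as $N\to\infty$. ∎

The main result shows that no test exists once the operating point leaves the linear range, by however little. Turing machines are started on the empty tape.

**Theorem 3.** *Fix any rational $\theta^\circ>0$. From a Turing machine one can compute a filter $F^\circ$ with rational coefficients, and its response $g^\circ$, such that the following holds for every controller (2) with constant offset and*

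$$
\|g-g^\circ\|_1+|\theta-\theta^\circ|\le\theta^\circ/12 .\tag{6}
$$

1. *If the machine halts, the platoon is exponentially DSS.*
2. *Otherwise, it is not globally DSS. Starting from rest, one bounded disturbance on the leader makes every follower of even index reach $b_i=1$ infinitely often.*

*In particular, global DSS is undecidable.*

*Proof.* See Appendix D. ∎

*Remark 1.* Reversing the signs of all signals replaces $\theta$ by $-1-\theta$. Proposition 2 and Theorem 3 thus cover all rational constant offsets except $0$ and $-1$. Since $g$ depends continuously on $(K,F)$, condition (6) contains a neighborhood of the constructed controller. The instances in Theorem 3 therefore do not lie on the boundary between stability and instability.

For a constant $\theta>0$, the local property always holds, since small signals never leave the dead band. This changes when the dead band closes on parts of the road.

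**Theorem 4.** *From a Turing machine one can compute a controller (2) with rational data and a periodic offset $\theta(k)\ge0$ such that the following holds.*

1. *If the machine halts, the platoon is exponentially DSS.*
2. *Otherwise, for each $\varepsilon\in(0,1]$ there is a leader disturbance of size at most $C\varepsilon$ for which, starting from rest,*
$$\|b_i\|_\infty\ge\min\{1,2^i\varepsilon\},\qquad 1\le i\le N.$$
*The platoon is then not DSS.*

*Proof.* See Appendix E. ∎

*Remark 2.* For rational data and given $T$, the last condition of Lemma 1 concerns a piecewise affine map and can be checked by finitely many linear programs. Exponential DSS can thus always be confirmed by increasing $T$. By Theorem 3, no computable function of the controller data bounds the platoon length that this requires.

*Remark 3.* The analysis in [1] requires $\delta_i$ to converge regardless of the predecessor's errors. The feedforward term in (2) violates this requirement, so there is no conflict with that paper.

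Sampling can be removed if the controller contains an oscillator. The closed loop then has exactly the form for which DSS is defined in [1].

**Theorem 5.** *From a Turing machine one can compute a dynamic controller for (1) whose closed loop is $x_i'=f(x_i,x_{i-1},\omega_i)$, with $f$ locally Lipschitz and piecewise polynomial with rational coefficients, such that the following holds. Every platoon of fixed length is globally exponentially input-to-state stable. The platoon is exponentially DSS if the machine halts, and is not globally DSS otherwise.*

*Proof.* See Appendix F. ∎

## IV. Platoon control from tilings

### A. Tilings and objectives

A *rule* is a partial map $R$ from $\Sigma\times\Sigma$ to a finite alphabet $\Sigma$, with nonempty domain. A *tiling* is a map $\tau:\mathbb Z^2\to\Sigma$ such that

$$
\tau(\mu,\nu)=R\big(\tau(\mu-1,\nu-1),\tau(\mu-1,\nu)\big)\tag{7}
$$

everywhere. A *triangle of size $n$* is a map on $\{0\le\mu\le\nu\le n\}$ that satisfies (7) for $\mu\ge1$. A rule is *aperiodic* if it has a tiling, but none that is invariant under a nonzero translation.

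**Theorem 6** (Kari [15]). *From a Turing machine one can compute a rule that has a tiling if and only if the machine does not halt. Moreover, an aperiodic rule exists.*

In [15], this is formulated for NW-deterministic Wang tiles. The value $R(\rho,\sigma)$ is the unique tile, if any, that fits $\rho$ on its west side and $\sigma$ on its north side.

The objective is a filter for which a signal can pass through many vehicles only if it contains a large triangle. The signal will interleave the values of *nodes* $p=1,\dots,Q$. Set

$$
\alpha_p=5^p,\qquad L=5^{Q+1},
$$

and define the sets of residues modulo $L$

$$
\mathcal A=\{\alpha_p\},\qquad\mathcal D=\{\alpha_p-\alpha_q:p\ne q\}.
$$

Uniqueness of base-five expansions gives the following property.

**(U)** Two sums of at most four numbers $\alpha_p$ agree modulo $L$ only if they have the same terms, counted with multiplicity.

A connection from node $q$ to node $p\neq q$ with lag $r\in\{0,1\}$ is assigned the tap

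$$
l=\alpha_p-\alpha_q+rL\in(-L/5,\,6L/5).\tag{8}
$$

By (U), the residue of this tap determines $p$ and $q$.

Given coefficients $c_l$ for $|l|\le3L$, a gain $\gamma$, and a rational row $\Gamma^+$ with $\Gamma^+\Gamma=1$, choose

$$
F(z)=\gamma\sum_lc_lz^{-4L-l}\,\Gamma^+(zI-\Phi).\tag{9}
$$

Then $G(z)=\gamma\sum_lc_lz^{-4L-l}$. The delay is removed by writing

$$
y_i(t)=b_i(t+4Li),\qquad S_i(t)=\sum_lc_l\,y_{i-1}(t-l),
$$

so that $(g*b_{i-1})(t+4Li)=\gamma S_i(t)$.

The remainder of this section concerns arbitrary arrays $y:\mathbb Z^2\to[0,1]$. A site $(i,t)$ is *active* if $y_i(t)>0$. Its *cone of depth $d$* consists of the sites $(i-j,\bar t)$ with $0\le j\le d$ and $|\bar t-t|\le3Lj$. In the original sample index $k$, this cone reaches back at most $7Ld$ steps.

### B. Controller design

Each design specifies the coefficients, a notion of *regular* site that expresses the platoon dynamics, and a *readout* that may assign a symbol to a site.

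**Design I (constant offset).** Put
$$\gamma=\theta^\circ/12,\qquad a=\min\{1,\theta^\circ/4\},\qquad m=\lceil(15+12/\theta^\circ)/a\rceil .$$
Introduce eight *symbol nodes* for each symbol and $m$ *pair nodes* for each $(\rho,\sigma)$ in the domain of $R$. Every pair node of $(\rho,\sigma)$ has the following connections:

- incoming *links* from the symbol nodes of $\rho$ with lag 1, and from those of $\sigma$ with lag 0;
- incoming *vetoes* from the nodes of all symbols other than $\rho$ with lag 1, and from those of all symbols other than $\sigma$ with lag 0;
- outgoing links to the eight symbol nodes of $R(\rho,\sigma)$ with lag 0.

With $P$ the total number of links, define for $|l|\le3L$

$$
c_l=\begin{cases}
1,& l\text{ is the tap of a link},\\
-P^2,& l\text{ is the tap of a veto, or } l\bmod L\notin\mathcal D,\\
0,&\text{otherwise}.
\end{cases}\tag{10}
$$

A site is *strong* if its value is at least $1/P$. It is *regular* if it is inactive or satisfies $S_i(t)>10$. The readout at $(i,t)$ is $\sigma$ if $\sigma$ is the only symbol having a symbol node $p$ for which $(i,t+\alpha_p)$ is strong.

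**Design II (periodic offset).** Put $\gamma=1$. Introduce three nodes for each $(\rho,\sigma)$ in the domain of $R$. Their values $y_i(\nu L+\alpha_p)$ are denoted by $U_i^{\rho\sigma}(\nu)$, $V_i^{\rho\sigma}(\nu)$ and $Z_i^{\rho\sigma}(\nu)$. Let $E_{i,\sigma}(\nu)$ be the sum of the values $Z_i(\nu)$ over the pairs that $R$ maps to $\sigma$, minus their sum over all other pairs. Consider the equations

$$
\begin{aligned}
U_i^{\rho\sigma}(\nu)&=\operatorname{sat}\big(2E_{i-1,\rho}(\nu-1)\big),\\
V_i^{\rho\sigma}(\nu)&=\operatorname{sat}\big(2E_{i-1,\rho}(\nu-1)-2E_{i-1,\sigma}(\nu)\big),\\
Z_i^{\rho\sigma}(\nu)&=\operatorname{sat}\big(2U_{i-1}^{\rho\sigma}(\nu)-2V_{i-1}^{\rho\sigma}(\nu)\big).
\end{aligned}\tag{11}
$$

Each argument is a linear combination of other nodes with lag 0 or 1. Place its coefficients at the taps (8), and set the remaining $c_l$ to zero. Let $\theta(t)=0$ if $t\bmod L\in\mathcal A$, and $\theta(t)=\sum_l|c_l|$ otherwise.

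A site is *regular* if $y_i(t)=\operatorname{sat}(S_i(t)-\theta(t))$. Regular sites outside $\mathcal A+L\mathbb Z$ vanish. By (U), a node site whose cone of depth one is regular therefore obeys (11). For $\rho\ne\sigma$ one has $E_{i,\rho}+E_{i,\sigma}\le0$, so at most one symbol satisfies $E_{i,\sigma}(\nu)>0$. That symbol is the readout at $(i,\nu L)$.

### C. Analysis of signal propagation

In Design II, the road marks the positions of the nodes. In Design I nothing marks them, and it must be shown that surviving signals align themselves. A *frame* is a set of residues $t_0+\mathcal A$ or $t_0-\mathcal A$, together with its origin $t_0$ modulo $L$ and its sign.

**Lemma 7.** *The following hold for sets of residues modulo $L$.*

1. *Distinct frames share at most two residues.*
2. *A set whose nonzero differences all lie in $\mathcal D$ is contained in a frame.*
3. *If $X$ and $Y$ have at least five elements each and $Y-X\subseteq\mathcal D$, then $X\cup Y$ is contained in a unique frame.*

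*Proof.* See Appendix B. ∎

**Lemma 8.** *In either design, let $n\ge1$, and suppose that an active site has a cone of depth $2n+4$ in which all sites are regular. Then, for some $i_0$ and $t_0$, the readouts at $(i_0+2\mu,t_0+\nu L)$, $0\le\mu\le\nu\le n$, are defined and form a triangle.*

*Proof.* See Appendix C. ∎

**Lemma 9.** *In either design and in each of the following cases, there is a depth $d$ such that the cone of depth $d$ of every active site contains an irregular site.*

1. *The rule has no tiling. Here $d$ depends only on the rule.*
2. *The rule is aperiodic, and the array is invariant under a translation $(j_1,j_2)\neq0$. Here $d$ also depends on the translation.*

*Proof.* Otherwise, Lemma 8 gives triangles of every size. These contain arbitrarily large squares, so compactness yields a tiling. This settles the first case. In the second, the arrays are invariant under $2L(j_1,j_2)$. Each triangle is then invariant under $(Lj_1,2j_2)$ wherever both entries are defined. The limiting tiling inherits this invariance, contrary to aperiodicity. ∎

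Conversely, a tiling $\tau$ provides a signal that propagates. In Design I, let $\mathcal O_{2\mu}$ consist of the numbers $\nu L+\alpha_p$ with $p$ a symbol node of $\tau(\mu,\nu)$. Let $\mathcal O_{2\mu+1}$ consist of those with $p$ a pair node of $(\tau(\mu,\nu-1),\tau(\mu,\nu))$. Each $\mathcal O_i$ meets every set of $2L$ consecutive integers.

**Lemma 10.** *In Design I, suppose that within distance $3L$ of $t$, the signal $y_{i-1}$ vanishes outside $\mathcal O_{i-1}$ and is at least $\underline y$ on it. If $t\notin\mathcal O_i$, then $S_i(t)\le10$. If $t\in\mathcal O_i$, then $S_i(t)\ge16\underline y$ for odd $i$, and $S_i(t)\ge m\underline y$ for even $i$.*

*Proof.* Let $t\in\mathcal O_i$. The nonzero inputs belong to nodes of the other kind, so their taps have residues in $\mathcal D$. None is a veto. By (7), sixteen of the taps that meet $\mathcal O_{i-1}$ are links if $i$ is odd, and $m$ are links if $i$ is even. This gives the lower bounds.

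Now let $S_i(t)>10$. More than ten link taps then meet $\mathcal O_{i-1}$. A residue class contains at most two link taps, so these inputs occupy at least five residues of $\mathcal A$, all of which differ from $t$ by elements of $\mathcal D$. The first two parts of Lemma 7 give $t=\nu L+\alpha_p$ for some node $p$. By (U), the links in question all end at $p$. If $p$ is a pair node, it has eight links per lag, so both of its symbols are present. If $p$ is a symbol node, the pair that is present is mapped to its symbol. In both cases $t\in\mathcal O_i$. ∎

## V. Evaluation by ring roads and periodic inputs

A *ring* is obtained by making vehicle $N$ the predecessor of vehicle $0$, both in (1) and in the controller. A *periodic test* is a solution of the open platoon with an integer period and with disturbances on the leader only.

**Theorem 11.** *For each rational $\theta^\circ>0$ there is a controller with the behavior in statement 2 of Theorem 3, and there is a controller with periodic offset and the behavior in statement 2 of Theorem 4, such that both have the following properties.*

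1. *Every ring is globally exponentially stable, with constants depending on its length.*
2. *For each period there is an index $i^*$ such that, in every periodic test with that period and for all $i>i^*$,*
$$b_i=0,\qquad\delta_i=0,\qquad\|\Delta_i\|_\infty\le(1-\kappa_0)\|\Delta_{i-1}\|_\infty .$$

*For the first controller, all of this holds throughout the neighborhood (6). There is also a platoon of the form in Theorem 5 that has property 1 and is not globally DSS.*

*Proof.* See Appendix G. ∎

Exact knowledge that all rings are stable and all periodic perturbations die out thus does not exclude a doubling of small perturbations at every vehicle. The signal that exposes the failure is a row of an aperiodic tiling.

*Remark 4.* The filters are long, and no claim is made about controllers of a fixed small order. Only (U) and $0<\alpha_p\le L/5$ are used. The sets of Bose and Chowla [18] therefore allow a filter length of order $Q^4$.

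## VI. Conclusions

For a platoon with one saturated feedforward term of unrestricted filter order, the operating point determines whether disturbance string stability can be tested. A frequency response suffices for a constant point strictly inside the linear range. Strictly outside it, the global property is undecidable, even with a robustness margin. For a periodic operating point, so is the local property. Ring roads and periodic inputs can miss the failure in both cases.

Three questions remain open: the constant boundary offsets $0$ and $-1$, robustness of the amplification in Theorem 4, and unsampled autonomous controllers with only one nonlinear element.

## Appendix

### A. Proof of Lemma 1

Statement 1 implies 2, since $|b_i|\le|v_i|\le C\|\chi\|$ and one may take $\Delta(0)=0$. Statement 2 and the stability of $\Phi$ give $\|\chi(k)\|\le C\lambda^k\|\chi(0)\|$, and hence 3.

Assume 3. The state $\chi_i(T)$ depends only on the initial states of vehicles $i-T,\dots,i$, and it does so in the same way for all $i>T$. The contraction therefore holds for every $N$. For $k$ a multiple of $T$ and $0\le l\le T$, the uniform Lipschitz property gives

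$$
\|\chi(k+T)\|\le\tfrac12\|\chi(k)\|+C\|w\|_\infty,\qquad
\|\chi(k+l)\|\le C\big(\|\chi(k)\|+\|w\|_\infty\big).
$$

Iteration yields the exponential estimate for $\chi$, and (1) extends it to $\delta$ between samples. Finally, $\Delta$ is driven by $\delta$ through the system matrix $\kappa^{-1}(-I+(1-\kappa_0)H)$, where the shift $H$ has norm at most one. Its transition matrix has norm at most $e^{-\kappa_0s/\kappa}$. By causality only disturbances on $[0,s]$ matter, which proves 1.

The last bound also holds for a cyclic shift. On a ring, the estimate in statement 2 therefore implies global exponential stability.

### B. Proof of Lemma 7

*Part 1.* A common residue of two distinct frames with equal signs represents the difference of their origins as $\alpha_p-\alpha_q\ne0$. By (U), there is at most one such representation. For opposite signs, that difference determines $\alpha_p+\alpha_q$, which leaves at most two ordered pairs.

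*Part 2.* Translate the set so that it contains $0$. Its other elements are $\alpha_p-\alpha_q$ with $p\ne q$. For two distinct elements, with index pairs $(p_1,q_1)$ and $(p_2,q_2)$, write their difference as $\alpha_{p_3}-\alpha_{q_3}$. By (U),
$$\{p_1,q_2,q_3\}=\{q_1,p_2,p_3\}$$
as multisets. If $p_1\ne p_2$ and $q_1\ne q_2$, then both $p_1$ and $q_2$ must be matched with the single entry $p_3$, which is impossible. Any two pairs thus agree in one coordinate.

If two of them agree in the first coordinate, then all do, since a third pair cannot match two different second coordinates. So either all pairs share $p$, and the set lies in $\alpha_p-\mathcal A$, or all share $q$, and it lies in $-\alpha_q+\mathcal A$.

*Part 3.* Let $t\notin\mathcal D\cup\{0\}$. If $u$ and $u-t$ both lie in $\mathcal D$, then
$$u=\alpha_{p_1}-\alpha_{q_1},\qquad t=\alpha_{p_1}+\alpha_{p_2}-\alpha_{q_1}-\alpha_{q_2}.$$
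No term cancels in $t$, so (U) shows that $t$ determines the multisets $\{p_1,p_2\}$ and $\{q_1,q_2\}$. There are hence at most four such $u$.

For distinct $t_1,t_2\in X$, the set $Y-t_1$ supplies five such $u$ for $t=t_2-t_1$. Therefore $t_2-t_1\in\mathcal D$. Since $\mathcal D=-\mathcal D$, the same holds within $Y$. Parts 2 and 1 now apply to $X\cup Y$.

### C. Proof of Lemma 8

**Design I.** Consider an active regular site $(i,t)$. Call the strong sites $(i-1,t-l)$ with $c_l=1$ its *parents*. The inequality $S_i(t)>10$ has two consequences.

- (a) No strong input lies at a negative tap, since otherwise $S_i(t)\le P-P^2/P=0$.
- (b) Inputs that are not strong contribute at most one in total. There are thus at least ten parents, and they occupy at least five residues.

Parents are active, so ancestors of the given site exist throughout the depth of the cone.

*Step 1: the ancestors lie in one frame.* Let $Y$ be the residues of the parents of the given site, and $X$ those of its grandparents. By (8), the distance between any parent and any grandparent is less than $7L/5+6L/5<3L$. Applying (a) to each parent gives $Y-X\subseteq\mathcal D$. By (b) and Lemma 7, the set $X\cup Y$ lies in a unique frame.

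The same construction assigns a frame to each parent. This frame shares at least five residues with the first, namely those of that parent's own parents, so the two coincide. By induction, all ancestors up to generation $2n+4$ lie in one frame.

*Step 2: the frame has positive sign.* Suppose that it is $t_0-\mathcal A$, and give the label $p$ to ancestors with residue $t_0-\alpha_p$. A site labeled $p$ and a parent labeled $q$ are joined by a tap with residue $\alpha_q-\alpha_p$. This tap belongs to a link *leaving* $p$. Links join nodes of different kinds, so some ancestor in generation one or two is labeled by a pair node. Only eight links leave such a node, which contradicts (b).

*Step 3: the ancestors form a triangle.* Each ancestor now has a position $t_0+\nu L+\alpha_p$, with label $p$ and *cell* $\nu$. By (U), its parents correspond to links ending at $p$, and a link with lag $r$ leads to cell $\nu-r$.

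An ancestor labeled by a pair node of $(\rho,\sigma)$ has eight links per lag. By (b), it has a parent of symbol $\rho$ in cell $\nu-1$ and a parent of symbol $\sigma$ in cell $\nu$. By (a) and the vetoes, no other symbol has a strong site in either cell. The two readouts are therefore $\rho$ and $\sigma$.

An ancestor labeled by a symbol node has a parent in the same cell, labeled by a pair that $R$ maps to that symbol. Start from a pair site in generation one or two, and take one of its parents as the apex. Apply the two observations alternately for $2n$ further generations. The readouts obtained satisfy (7) and, after renumbering the cells, form a triangle of size $n$.

**Design II.** If $Z_i^{\rho\sigma}(\nu)>0$, then $U_{i-1}^{\rho\sigma}(\nu)>V_{i-1}^{\rho\sigma}(\nu)\ge0$. As $\operatorname{sat}$ is nondecreasing, (11) gives

$$
E_{i-2,\rho}(\nu-1)>0,\qquad E_{i-2,\sigma}(\nu)>0 .
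$$

Conversely, a positive score $E$ requires an active $Z$ node whose pair is mapped to the corresponding symbol. Every readout is thus obtained by $R$ from two readouts two vehicles earlier. An active $U$ or $V$ node requires an active $Z$ node in the preceding vehicle. A readout therefore exists at depth two or three, and it is the apex of the required triangle.

### D. Proof of Theorem 3

Apply Design I to the rule from Theorem 6, and let $F^\circ$ be the filter (9). Note that $\theta>0$, so $b_i\in[0,1]$. For $k=t+4Li\ge0$, (4) and (6) give

$$
\big|v_i(k)-\theta-\gamma(S_i(t)-12)\big|\le\gamma+|e_i(k)| .\tag{12}
$$

In particular, the site is regular whenever $|e_i(k)|\le\gamma$.

*No tiling.* Let $\omega=0$, and let $k_0\ge0$ be the first index with $C\lambda^{k_0}\|\chi(0)\|\le\gamma$, for the constants in (4). All sites with $k\ge k_0$ are regular, as are the inactive sites with $k<0$ or $i<0$. If $k_0=0$, Lemma 9 gives $b=0$. Otherwise it gives $b_i(k)=0$ for $k\ge k_0+7Ld$. For smaller $k$, minimality of $k_0$ yields

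$$
b_i(k)\le1<\gamma^{-1}C\lambda^{k_0-1}\|\chi(0)\|\le\gamma^{-1}C\lambda^{-7Ld}\,\lambda^k\|\chi(0)\| .
$$

Lemma 1 proves exponential DSS.

*A tiling exists.* Start from rest, with $w_0(k)=\Gamma$ for $k\in\mathcal O_0$, $k\ge0$, and all other disturbances zero. For the followers, this is the same as $b_0$ being the indicator of $\mathcal O_0$ on $k\ge0$, with $e_i=0$.

It is claimed that, for $k\ge7Li$, the signal $y_i$ vanishes outside $\mathcal O_i$, and that on $\mathcal O_i$ it equals one for even $i$ and is at least $a$ for odd $i$. This follows by induction from Lemma 10 and (12), which give

- $v_i-\theta\le-\gamma$ outside $\mathcal O_i$;
- $v_i-\theta\ge3\gamma\ge a$ on $\mathcal O_i$ for odd $i$;
- $v_i-\theta\ge\gamma(ma-13)\ge1$ on $\mathcal O_i$ for even $i$.

The states along this solution are bounded uniformly in $N$, because $b$ and $w$ are. For even $N>2L$, take the state at $k=7LN$ as a new initial condition and remove the disturbance. Vehicle $N$ is unaffected for $N$ steps. In one of the last $2L$ of them, $\delta_N(k+1)-\Phi\delta_N(k)=\Gamma$. As $N\to\infty$, this contradicts the global version of (5).

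### E. Proof of Theorem 4

Apply Design II to the rule from Theorem 6. By (3) and (9), the residual $e_i(k)$ is zero if $k\ge7L$ and $w_{i-1}=0$. Those sites are regular.

*No tiling.* For $\omega=0$, Lemma 9 gives $b_i(k)=0$ for $k\ge7L(d+1)$. For smaller $k$, the Lipschitz property gives $|b_i(k)|\le C\|\chi(0)\|$. Lemma 1 applies.

*A tiling $\tau$ exists.* Put $a_i=\min\{1,2^i\varepsilon\}$. Suppose that the only nonzero values of vehicle $2\mu$ are

$$
Z_{2\mu}^{\rho\sigma}(\nu)=a_{2\mu}\quad\text{for}\quad(\rho,\sigma)=\big(\tau(\mu-1,\nu-1),\tau(\mu-1,\nu)\big).\tag{13}
$$

Then $E_{2\mu,\sigma}(\nu)$ equals $a_{2\mu}$ for $\sigma=\tau(\mu,\nu)$, and $-a_{2\mu}$ otherwise. In vehicle $2\mu+1$, all $Z$ nodes vanish, and (11) gives three cases:

- if $\rho\neq\tau(\mu,\nu-1)$, then $U^{\rho\sigma}=0$;
- if $\rho=\tau(\mu,\nu-1)$ and $\sigma\ne\tau(\mu,\nu)$, then $V^{\rho\sigma}\ge U^{\rho\sigma}$;
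- if both symbols agree with the tiling, then $U^{\rho\sigma}=a_{2\mu+1}$ and $V^{\rho\sigma}=0$.

Hence (13) holds with $\mu+1$ in place of $\mu$.

Let $w_0$ be $\Gamma$ times the signal (13) for $\mu=0$. By induction, follower $i$ reproduces the pattern above for $k\ge7Li$, so $\|b_i\|_\infty\ge a_i$. For every $\varepsilon$, some follower of a long platoon thus has $\delta_i(k+1)-\Phi\delta_i(k)=\Gamma$. This contradicts (5) as $\varepsilon\to0$.

### F. Proof of Theorem 5

*Controller.* Use the coefficients of Design I with $\theta^\circ=12$, so that $m=16$. Let $u_i=K\delta_i+b_i$, now with a rational $K$ for which $A_K=A+\kappa BK$ is Hurwitz. Then

$$
\kappa^{-1}B^{\mathrm T}(\delta_{i-1}'-A_K\delta_{i-1})=b_{i-1}+\kappa^{-1}B^{\mathrm T}\omega_{i-1}.
$$

Any stable, strictly proper filter of this signal is a stable, proper filter of $\delta_{i-1}$. Let $v_i$ and $\eta_i$ be the outputs of two such filters, with impulse responses $g$ and $\Lambda e^{-s}$. With a complex controller state $\zeta_i$ and the imaginary unit $\mathrm j$, define

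$$
\begin{aligned}
\zeta_i'&=\big(\mathrm j-1+2\operatorname{sat}(\eta_i-1)-|\zeta_i|^2\big)\zeta_i,\\
b_i&=\operatorname{sat}(v_i-12)\,\operatorname{sat}\big(8\operatorname{Re}\zeta_i-80|\operatorname{Im}\zeta_i|\big),
\end{aligned}
$$

where $|\zeta_i|$ is the modulus. Put $h=\arctan(1/10)$. The second factor of $b_i$, called the gate, vanishes unless $|\arg\zeta_i|<h$. On the unit circle it equals $\operatorname{sat}(8\sin(h-|\arg\zeta_i|)/\sin h)$, which is one for $|\arg\zeta_i|\le7h/8$.

Let $g^\circ$ equal $c_l/(2h)$ within distance $2h$ of $2\pi(4L+l)$ if $c_l>0$, and within distance $6h$ if $c_l<0$. Let it vanish elsewhere. Choose $g$ as $e^{-s}$ times a polynomial with rational coefficients, such that $\|g-g^\circ\|_1<1$. These functions are dense in $L_1$ and the distance is computable, so $g$ can be found by search. The gain $\Lambda$ is fixed below.

*Reduction to an array.* If $\zeta_i(0)=0$, then $b_i=0$. Otherwise $\arg\zeta_i$ grows at unit rate. In either case $b_i$ is supported on slots $\psi_i+2\pi k+[-h,h]$, where one can arrange $|\psi_i-\psi_{i-1}|\le\pi$. Let $y_i(t)$ be the mean of $b_i$ over slot $k=t+4Li$, with $b_i=0$ for $s<0$.

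Take $s$ in this slot. If $|\psi_i-\psi_{i-1}|>4h$, no positive part of $g^\circ$ meets a slot of the predecessor, and $(g^\circ*b_{i-1})(s)\le0$. Otherwise each negative part covers its slot, and $(g^\circ*b_{i-1})(s)\le S_i(t)$. As in (4), one has $v_i=g*b_{i-1}+e_i$ with $|e_i(s)|\le C(\lambda^s\|x(0)\|+\|\omega\|_\infty)$. If $|e_i|\le1$ on the slot, then $b_i(s)>0$ implies $(g^\circ*b_{i-1})(s)>10$, so the site is regular.

*No tiling.* A cone of depth $d$ reaches back a bounded distance in $s$. If $C\|\omega\|_\infty\le\frac12$, apply the argument of Appendix D from the first position at which $C\lambda^s\|x(0)\|\le\frac12$. If $C\|\omega\|_\infty>\frac12$, use $b_i\le1$. In both cases,

$$
b_i(s)\le C\big(\lambda^s\|x(0)\|+\|\omega\|_\infty\big).
$$

The linear states inherit an estimate of this form. So does $\zeta_i$, since $|\zeta_i|'\le-|\zeta_i|+3|\eta_i|$. This proves exponential DSS. For an arbitrary rule and fixed $N$, the same argument applies with $d=N+1$, because every active regular site has an active parent.

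*A tiling exists.* Let $b_i^*$ equal the gate of $e^{\mathrm js}$ on the slots with $k-4Li\in\mathcal O_i$, and zero elsewhere. Its pulses are at most $4\pi L$ apart. One can therefore compute an integer $\Lambda$ such that

$$
\Lambda\int_1^\infty e^{-r}\,b_i^*(s-r)\,\mathrm dr\ge2\qquad\text{for all }i,s .
$$

Take $\omega=0$, $\zeta_i(0)=1$, $\delta_i(0)=0$ and $\Delta_i(0)=0$. Initialize the followers' filters as if $b_i=b_i^*$ for $s<0$, and the leader's filters at zero. These states are bounded uniformly in $N$.

Suppose that $b_{i-1}=b_{i-1}^*$ for $s<i-1$. For $0\le s<i$ one has $\eta_i\ge2$, and hence $\zeta_i=e^{\mathrm js}$. As $g^\circ$ vanishes on $[0,1]$, Lemma 10 applies with $\underline y=7/8$. It gives $v_i\ge13$ on the slots of $b_i^*$, and $v_i\le11$ on the other slots. Thus $b_i=b_i^*$ for $s<i$. By induction, vehicle $N$ keeps braking, with $|\zeta_N|=1$, up to position $N$. This excludes global DSS.

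### G. Proof of Theorem 11

Apply the designs to an aperiodic rule. The instability statements follow from Appendices D–F, where only the existence of a tiling was used.

On a ring, extend the signals periodically in $i$. Estimate (4) remains valid, and $y$ is invariant under the translation $(N+1,-4L(N+1))$. The second case of Lemma 9 then replaces the first in the stability arguments of Appendices D and E. This gives $|b_i(k)|\le C\lambda^k\|\chi(0)\|$ with constants depending on $N$, and Appendix A yields global exponential stability.

For the controller of Appendix F, choose the increments $\psi_i-\psi_{i-1}$ periodically. Their sum around the ring is $2\pi j$ with $|j|\le(N+1)/2$. The array is then invariant under one of finitely many nonzero translations, and the largest of the corresponding depths can be used.

In a periodic test, extend the signals periodically to negative $k$. For $i\ge2$ the predecessor is undisturbed, so all sites with sufficiently large $k$ are regular. By Lemma 9, $b_i(k)=0$ for $i\ge d+2$ and large $k$, where $d$ depends only on the rule and the period. Periodicity gives $b_i=0$, and stability of $\Phi$ gives $\delta_i=0$. For $i>i^*=d+2$, the first equation of (1) becomes $\kappa\Delta_i'=-\Delta_i+(1-\kappa_0)\Delta_{i-1}$. Its periodic solution satisfies the stated bound.
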